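# Locality and Entropy: A Short Proof and Its Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës stated that a local regret function on a finite-dimensional compact convex set with three orthogonal states is generated by a multiple of the entropy. We give a short elementary proof under two conditions on the set: orthogonal decompositions attain the entropy, and any two pure states are orthogonal to a common state. Without any condition the statement is false. We show that both conditions hold whenever its conclusion holds with a nonzero multiple, so the proof covers every nontrivial case in which the statement is true. These cases include all Euclidean Jordan algebras of rank at least three.

## 1. Introduction

Jaynes' maximum entropy method [1] singles out one function among all concave functions, and this choice needs an explanation. In statistics a classical explanation is locality: with three or more outcomes, a proper scoring rule that depends only on the probability given to the observed outcome is logarithmic [2]. Jiao et al. [3, Theorem 4] proved a related result for Bregman divergences. On a simplex with at least three vertices, those that satisfy sufficiency are multiples of information divergence.

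The main theorem of Harremoës [4] carries this idea to finite-dimensional compact convex sets. It says that if the set has three orthogonal states, then every local regret function is generated by a multiple of the entropy. The proof restricts the generating function to simplices of orthogonal states. It establishes differentiability there, starting from differentiability almost everywhere, then applies the theorem of Jiao et al., and finally glues the simplices together. The argument reappears for $C^*$-algebras in [5] and is invoked for Jordan algebras in [6]. A version for weakly spectral sets is given in [7].

Our proof replaces these stages by two differentiations in one variable. The first turns locality into Cauchy's equation $f(pq)=f(p)+f(q)$. The second, at a state of maximum entropy, shows that the generating function agrees with one affine function on all pure states. No smoothness has to be established beforehand, no characterization of entropy or divergence is quoted, and nothing is glued.

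The statement in [4] cannot be proved as printed, because it is false (Examples 8 and 9). In particular, the gluing in [4] does not show that the affine terms on different simplices come from one affine function. Theorem 7 therefore carries two conditions on the convex set. Its complete proof is in Sections 2 and 3. Section 4, which that proof does not use, shows that the conditions exclude no case in which the conclusion holds with a nonzero multiple of the entropy. Section 5 verifies them for Euclidean Jordan algebras of rank at least three.

## 2. Orthogonal decompositions

Let $C$ be a compact convex set of finite positive dimension. Its points are *states* and its extreme points are *pure states*. Interior and boundary are relative to the affine hull. We view $C$ as the elements of trace 1 in a cone, write $v\ge w$ when $v-w$ is in the cone, and extend affine functions on $C$ linearly.

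A *decomposition* $s=\sum p_ix_i$ is a finite mixture of pure states with positive weights. With $h(p)=-\sum p_i\ln p_i$, the *entropy* $H(s)$ is the infimum of $h(p)$ over all decompositions of $s$ [4, 8]. Carathéodory's theorem gives $H\le\ln(\dim C+1)$.

**Definition 1** ([4])**.** A *test* is an affine function with values in $[0,1]$. Two states are *mutually singular* if some test is 0 at one and 1 at the other. They are *orthogonal*, written $x\perp y$, if they are mutually singular in the smallest face containing both. A family of states, or a decomposition, is orthogonal if its states are pairwise orthogonal.

Purity, orthogonality and entropy are the same in a face as in $C$. A minimizer and a maximizer of a nonconstant affine function are mutually singular, and hence orthogonal. We use two further facts.

- **(O1)** If $x\perp y$, then $x$ is orthogonal to every state in the smallest face containing $y$. Indeed, a test that is extremal at $y$ is constant on that face.
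- **(O2)** Every boundary state is mutually singular with some pure state. Indeed, a boundary state minimizes a nonconstant affine function, and this function has a pure maximizer.

For an interior state $s$, let $\mu(s)\in(0,1)$ be the largest $\mu$ such that $s\ge\mu x$ for all states $x$. The next lemma is essentially [9, Theorem 1], with the same extremal argument.

**Lemma 2.** *Let $s$ be interior and $\mu=\mu(s)$. For a state $x$, write $s=\mu x+(1-\mu)y$. If $y$ is a boundary state, then $x$ and $y$ are mutually singular. For at least one pure $x$, the state $y$ is on the boundary.*

**Proof.** If $y$ is on the boundary, choose a nonzero affine $\phi\ge0$ with $\phi(y)=0$. Every state $x'$ satisfies $\mu\phi(x')\le\phi(s)=\mu\phi(x)$. Thus $x$ maximizes $\phi$ and $y$ minimizes it.

By compactness and the maximality of $\mu$, some $x$ gives a boundary state $y$. If we replace this $x$ by a pure maximizer of $\phi$, the new $y$ still satisfies $\phi(y)=0$. ∎

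Apply the lemma in the smallest face containing a given mixed state, and repeat with $y$, which lies in a face of lower dimension. This shows that every state has a decomposition $\sum p_ix_i$ that is *nested*, meaning that each $x_i$ is orthogonal to all mixtures of the later states.

The next lemma produces the analogue of the maximally mixed density matrix. A similar reference state is obtained from a different entropy in [10].

**Lemma 3.** *Suppose that the largest size $r\ge2$ of an orthogonal family of pure states is finite, and that the uniform mixture $m$ of one family of this size has $H(m)=\ln r$. Then every pure state $x$ satisfies*
$$rm=x+(r-1)x^*,$$
*where $x^*$ is mutually singular with $x$ and is a uniform mixture of $r-1$ orthogonal pure states. The state $m$ is interior.*

**Proof.** By (O2) and (O1), the states in an orthogonal decomposition of a boundary state are all orthogonal to one further pure state. There are therefore at most $r-1$ of them, and $m$ is interior.

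Prolong the segment from $x$ through $m$ until it ends at a boundary state $x^*$, and decompose $x^*$ orthogonally. This decomposes $m$ into at most $r$ terms. Since $H(m)=\ln r$, there are exactly $r$ terms, each of weight $1/r$. Hence $m\ge x/r$ for all pure states, and so for all states. As $x^*$ is the end of the segment, $\mu(m)=1/r$, and Lemma 2 applies. ∎

## 3. Local regret functions

Each action $a$ has a payoff $\langle a,s\rangle$ that is a real affine function of the state. We assume that $F(s)=\sup_a\langle a,s\rangle$ is finite. Then $F$ is convex and lower semicontinuous, and therefore continuous on every segment.

The *regret* $D_F(x,s)$ is the infimum of $F(x)-\langle a,x\rangle$ over actions that are optimal for $s$. Since optimal actions may fail to exist, one may instead use asymptotically optimal sequences, as in [5]. We need just one property, which holds under either convention. If $s$ lies inside a segment $[x,y]$ and $F$ is differentiable at $s$ along it, then $D_F(x,s)$ is the height of $F(x)$ above the tangent at $s$.

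**Definition 4.** The regret function $D_F$ is *local* if
$$D_F\big(x,(1-t)x+ty\big)=D_F\big(x,(1-t)x+tz\big)$$
whenever $y\perp x$, $z\perp x$ and $0<t<1$.

This is the order of arguments used in the proofs of [4] and in [6]. The displayed definition in [4] has them interchanged, evidently by misprint.

Adding one affine function to all payoffs does not change the regret. Thus $D_F$ is *generated by a multiple of the entropy* when $F=g-cH$ with $g$ affine and $c$ constant.

Extend $F$ to a convex function on the cone by $F(\lambda s)=\lambda F(s)$, and put
$$J(v,w)=F(v)+F(w)-F(v+w),$$
$$\eta(\alpha,\beta)=(\alpha+\beta)\ln(\alpha+\beta)-\alpha\ln\alpha-\beta\ln\beta .$$

**Lemma 5.** *If $D_F$ is local, then $J(\alpha x,\beta y)$ has the same value $j_x(\alpha,\beta)$ for all $y\perp x$.*

**Proof.** Fix $\beta>0$. The function $\tau\mapsto J(\tau x,\beta y)$ is concave, continuous and zero at $\tau=0$. Where it is differentiable, its derivative is $F(x)$ minus the value at $x$ of the tangent to $F$ at $\tau x+\beta y$. Hence
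$$J(\alpha x,\beta y)=\int_0^\alpha D_F\Big(x,\frac{\tau x+\beta y}{\tau+\beta}\Big)\,d\tau,$$
and the integrand does not depend on $y$. ∎

We say that $x$ *has constant* $c$ if $j_x=c\eta$. For $x\perp y$ we have $j_y(\beta,\alpha)=j_x(\alpha,\beta)$, and $\eta$ is symmetric. So if $x$ has constant $c$, then every state orthogonal to $x$ has constant $c$.

If the states of a nested decomposition all have constant $c$, splitting them off one at a time gives
$$F\Big(\sum p_ix_i\Big)=\sum p_iF(x_i)-c\,h(p),\tag{1}$$
because $\sum_{i<n}\eta(p_i,p_{i+1}+\dots+p_n)$ telescopes to $h(p)$.

**Lemma 6.** *Let $D_F$ be local. Suppose that $x$ is orthogonal to all states in $[y,z]$, and that $z$ is orthogonal to all states in $[x,y]$. Then $x$ has a constant $c\ge0$.*

**Proof.** For $\alpha,\beta,\gamma>0$, the definition of $J$ gives
$$J(\alpha x,\beta y+\gamma z)+J(\beta y,\gamma z)=J(\alpha x,\beta y)+J(\alpha x+\beta y,\gamma z).$$
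The last term is $j_z(\gamma,\alpha+\beta)=j_x(\alpha+\beta,\gamma)$. Therefore
$$j_x(\alpha,\beta+\gamma)+J(\beta y,\gamma z)=j_x(\alpha,\beta)+j_x(\alpha+\beta,\gamma).\tag{2}$$
The function $j_x(\alpha,\beta)$ is homogeneous of degree one and concave in $\alpha$. Its right derivative in $\alpha$ therefore has the form $f(\alpha/(\alpha+\beta))$, with $f$ finite and nonincreasing on $(0,1)$. Taking right derivatives in $\alpha$ in (2) gives
$$f(pq)=f(p)+f(q),\qquad p=\frac{\alpha}{\alpha+\beta},\quad q=\frac{\alpha+\beta}{\alpha+\beta+\gamma}.$$
Here $p,q\in(0,1)$ are arbitrary. So $t\mapsto f(e^{-t})$ is additive and nondecreasing on $(0,\infty)$, and $f=-c\ln$ with $c\ge0$. Integrating from $\alpha=0$ gives $j_x=c\eta$. ∎

Equation (2) is a homogeneous form of the classical fundamental equation of information [11], and differentiating such equations is a standard device. Here convexity supplies the derivative.

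**Theorem 7.** *Let $C$ have three orthogonal states and satisfy the following conditions.*

- **(E)** *Every orthogonal decomposition $s=\sum p_ix_i$ has $h(p)=H(s)$.*
- **(L)** *Any two pure states are orthogonal to a common state.*

*If $D_F$ is local, then $F=g-cH$ with $g$ affine and $c\ge0$.*

**Proof.** Let $r$ be the largest size of an orthogonal family of pure states. It is at least 3 by (O1), and it is finite by (E) because $H$ is bounded. Let $m$ be the uniform mixture of such a family $x_1,\dots,x_r$. By (E), Lemma 3 applies.

Each $x_i^*$ is the uniform mixture of the other members of the family. By (O1), $x_i$ is orthogonal to all their mixtures. Lemma 6 gives $x_1$ a constant $c\ge0$, and by (L) every pure state has this constant.

Since $m$ is interior, there is an affine function $a\le F$ with $a(m)=F(m)$. For a pure state $x$, consider
$$(F-a)\big(\alpha x+(r-1)x^*\big)=\alpha(F-a)(x)+(r-1)(F-a)(x^*)-c\,\eta(\alpha,r-1).$$
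This function of $\alpha$ is nonnegative and vanishes at $\alpha=1$. Its derivative vanishes there too, so
$$F(x)=a(x)+c\ln r .$$
Thus $F$ agrees on all pure states with the affine function $g=a+c\ln r$. For any state $s$, take a nested decomposition. Then (1) and (E) give $F(s)=g(s)-cH(s)$. ∎

In particular, for orthogonal pure states $x_i$ and positive weights,
$$D_F\Big(\sum p_ix_i,\sum q_ix_i\Big)=c\sum p_i\ln\frac{p_i}{q_i}.$$

## 4. Necessity of the conditions

If $F=g-cH$, then $F$ agrees with $g$ on the pure states. In the following examples no such affine function exists. The actions are the affine minorants of $F$.

**Example 8.** Let $C$ be a Reuleaux triangle of width 1, and let $F(s)=|s|^2$, so that $D_F(x,s)=|x-s|^2$. All boundary states are pure. Two states are orthogonal exactly when they lie on opposite parallel supporting lines, that is, when their distance is 1. So the three vertices are orthogonal, and $D_F(x,(1-t)x+ty)=t^2$ for all $y\perp x$. The regret is local. But $|s|^2$ agrees with no affine function on the boundary, since the boundary does not lie on a circle.

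This example also refutes the assertion in [4] that only spectral sets carry a Bregman divergence satisfying sufficiency. The linear part of an affine self-map of $C$ sends the unit disc $C-C$ into itself. Hence no such map increases $D_F$, and sufficiency holds. Yet the centroid has orthogonal decompositions with two and with three terms, so $C$ is not spectral.

It does not help to require that one measurement distinguishes the three states.

**Example 9.** Let $\Delta$ be the probability simplex on three letters, and put
$$C=\{(p,w):p\in\Delta,\ |w|\le(p_1p_2p_3)^{1/3}\},\qquad F(p,w)=w^2-h(p).$$
The tests $p_1,p_2,p_3$ distinguish the vertices of $\Delta\times\{0\}$. The boundary of $C$ consists of the rim $\partial\Delta\times\{0\}$ and two open caps.

The geometric mean is smooth and strictly concave inside $\Delta$, and has infinite inward slope at each point of $\partial\Delta$. Hence all supporting planes at rim states are vertical. Every other supporting plane touches $C$ in a single cap state, and is the only supporting plane there.

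A cap state is therefore pure and has exactly one orthogonal state, so locality imposes nothing on it. A rim state is orthogonal exactly to the rim states of disjoint support, and for these the regret in Definition 4 is $-\ln(1-t)$. Thus $D_F$ is local. If $F$ agreed with an affine function on the caps, it would do so on the rim by continuity. But $F$ is strictly convex on each edge.

We now prove the converse of Theorem 7. For this purpose $H$ is extended to the cone by $H(\lambda s)=\lambda H(s)$.

**Lemma 10.** *If $s$ is interior and $\mu=\mu(s)$, then $\mu\le1/2$ and $H(s)\ge h(\mu,1-\mu)$.*

**Proof.** Let $x$ have weight $p$ in a decomposition of $s$. By (O2), some test $\phi$ on $C$ vanishes at $x$ and attains the value 1. Then $\mu\le\phi(s)\le1-p$ and $\mu\le1-\phi(s)$. So $\mu\le1/2$, and $(1-\mu,\mu)$ majorizes the weights of every decomposition. The claim follows because $h$ is Schur concave. ∎

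**Lemma 11.** *If $F=-H$ generates a local regret function, then the states orthogonal to a pure state $x$ form a convex set.*

**Proof.** For $w$ in the cone, put
$$\kappa(w)=\liminf_{\varepsilon\downarrow0}\frac{H(x+\varepsilon w)}{\varepsilon\ln(1/\varepsilon)}\ge0 .$$
Concavity of $H$ and concatenation of decompositions give
$$0\le H(v+w)-H(v)-H(w)\le\eta(\operatorname{Tr}v,\operatorname{Tr}w).$$
Apply the first inequality to $x/2+\varepsilon v$ and $x/2+\varepsilon w$, and the second to $x+\varepsilon v$ and $\varepsilon w$. Together with homogeneity and $H(x)=0$, this gives
$$\kappa(v)+\kappa(w)\le\kappa(v+w)\le\kappa(v)+\operatorname{Tr}w,\qquad\kappa(\alpha x+\beta w)=\beta\kappa(w)$$
for $\alpha,\beta\ge0$. In particular $\kappa$ is finite, concave and increasing.

Let $w,w'$ be states at distance $\theta\le1$ in the norm whose unit ball is $C-C$. As in the continuity argument of Alicki and Fannes [12], write $w+\theta z'=w'+\theta z$ with states $z,z'$. Then
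$$\kappa(w)\le\kappa(w'+\theta z)\le\kappa(w')+\theta.\tag{3}$$
So $\kappa$ is continuous on $C$ and has a maximum $k$. For interior $w$, the state $(x+\varepsilon w)/(1+\varepsilon)$ has $\mu\ge\varepsilon\mu(w)/(1+\varepsilon)$. Lemma 10 then gives $\kappa(w)\ge\mu(w)$, so $k>0$.

Suppose that $\kappa(w)=k$, and take $w'=x$ in (3). Then $k\le\theta\kappa(z)\le\theta k$, so $\theta=1$. A linear functional supporting $C-C$ at $w-x$ is maximal on $C$ at $w$ and minimal at $x$. Hence $w\perp x$.

Finally, Lemma 5 gives $H(x+\varepsilon y)=j_x(1,\varepsilon)+\varepsilon H(y)$ for all $y\perp x$, so $\kappa$ is constant on these states. They therefore form the set of maximizers of $\kappa$, which is convex. ∎

**Theorem 12.** *Let $C$ have three orthogonal states. If $D_F$ is local and $F=g-cH$ with $g$ affine and $c\ne0$, then (E) and (L) hold.*

**Proof.** The entropy is zero on pure states and positive in the interior, so convexity of $F$ forces $c>0$. After shifting and rescaling the payoffs, we may assume that $F=-H$.

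*Condition (E).* Let $x_1,\dots,x_n$ be orthogonal pure states with $n\ge3$. By Lemma 11, each is orthogonal to all mixtures of the others. By Lemma 6 they have a common constant $c'$, and (1) gives $H(\sum p_ix_i)=c'h(p)$.

To find $c'$, take a face $G$ of least positive dimension within the smallest face containing $(x_2+x_3)/2$. Its states are orthogonal to $x_1$, so they have constant $c'$. Its boundary states are pure. Lemma 2, applied in $G$, writes an interior state of $G$ as $s=\mu x+(1-\mu)y$ with $x\perp y$ both pure. By Lemma 10 in $G$, this decomposition attains the entropy, so $H(s)=h(\mu,1-\mu)$. Comparison with (1) gives $c'=1$.

This proves (E) for decompositions with at least three terms. Since $H$ is bounded, Lemma 3 now applies, with $r\ge3$. It places every pure state in an orthogonal family of $r$ pure states. So all pure states have constant 1, and (1) gives (E) for the shorter decompositions too.

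*Condition (L).* Put $u=rm$, with $m$ as in Lemma 3. We first show that
$$u\ge x+y\quad\text{for all pure states }x\perp y.\tag{4}$$
By Lemma 11 and (O1), the smallest face containing $(x^*+y)/2$ consists of states orthogonal to $x$. It therefore contains at most $r-1$ orthogonal pure states. It contains $y$ and $x^*$, and $H(x^*)=\ln(r-1)$ by (E). Lemma 3 in this face gives $(r-1)x^*\ge y$, which is (4).

For an affine function $\ell$, put
$$M(\ell)=\ell(u)-\max_C\ell-\min_C\ell .$$
For Hermitian matrices this is the sum of the middle eigenvalues, and we show that it is increasing, as it is in that case. Let $b\ge0$ be affine. The maximum and minimum of $\ell+tb$ are Lipschitz in $t$, and are attained at orthogonal pure states $x$ and $y$. (If $\ell+tb$ is constant, any such pair will do.) Where both are differentiable, the derivative of $M(\ell+tb)$ is $b(u-x-y)$, which is nonnegative by (4). Hence $M(\ell)\le M(\ell+b)$.

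Now let $x,y$ be any pure states. Choose tests $\phi,\psi$ on $C$ with $\phi(x)=\psi(y)=1$ and $\phi(x^*)=\psi(y^*)=0$. Then $\phi(u)=\psi(u)=1$. With $\delta=\min_C(\phi+\psi)\ge0$ we have $\delta\operatorname{Tr}-\psi\le\phi$, so
$$(r-2)\delta=M(\delta\operatorname{Tr}-\psi)\le M(\phi)=0 .$$
Thus $\delta=0$. A state where both tests vanish is orthogonal to $x$ and to $y$. ∎

## 5. Locality in Jordan algebras

We use the following standard facts about a Euclidean Jordan algebra with inner product $\langle v,w\rangle=\operatorname{Tr}(v\circ w)$ [13].

- Every element has a spectral decomposition. The pure states are the primitive idempotents.
- The positive cone is self-dual, and its linear automorphisms act transitively on its interior.
- If $w\ge0$ has support idempotent $e$, then the smallest face of the cone containing $w$ is the positive cone of the subalgebra $V_e=\{v:e\circ v=v\}$, whose unit is $e$.

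Condition (E) is known in this setting; see [8] for density matrices and [6] for Jordan algebras. We include a direct verification.

**Theorem 13.** *On the state space of a Euclidean Jordan algebra of rank at least three, every local regret function is generated by $c\operatorname{Tr}(s\ln s)$ plus an affine function, with $c\ge0$.*

**Proof.** If pure states satisfy $x\circ y=0$, the test $\langle x,\cdot\rangle$ shows that $x\perp y$. So there are three orthogonal states. Conversely, a test on a face has the form $\langle b,\cdot\rangle$ with $0\le b\le e$ in $V_e$. States where it equals 0 and 1 lie below the spectral idempotents of $b$ for these two eigenvalues. Hence $x\perp y$ implies $x\circ y=0$.

Next let $e$ be the support of a sum of $k$ pure states. Some automorphism of the cone of $V_e$ maps this sum to $e$, and it preserves extreme rays. Thus $e=\sum_{j\le k}\alpha_jz_j$ with $z_j$ pure and $\alpha_j>0$. Since $\alpha_jz_j\le e$, we have $\alpha_j\le1$, and so $\operatorname{Tr}e\le k$.

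For $k=2$ this shows that the midpoint of two pure states is a boundary state. Then (O2) and (O1) give (L).

For (E), let $s=\sum p_ix_i=\sum q_jy_j$ be two decompositions with decreasing weights, the first of them orthogonal. Let $e$ be the support of $y_1+\dots+y_k$. The numbers $\langle e,x_i\rangle$ lie in $[0,1]$ and have sum at most $\operatorname{Tr}e\le k$. Therefore
$$\sum_{j\le k}q_j\le\langle e,s\rangle=\sum_ip_i\langle e,x_i\rangle\le\sum_{i\le k}p_i .$$
So $p$ majorizes $q$, and $h(p)\le h(q)$. This proves (E) and shows that $H(s)=-\operatorname{Tr}(s\ln s)$. Theorem 7 completes the proof. ∎

## References

1. E. T. Jaynes, Information theory and statistical mechanics, *Phys. Rev.* **106**, 620–630 (1957).
2. J. McCarthy, Measures of the value of information, *Proc. Nat. Acad. Sci.* **42**, 654–655 (1956).
3. J. Jiao, T. Courtade, A. No, K. Venkat and T. Weissman, Information measures: the curious case of the binary alphabet, *IEEE Trans. Inform. Theory* **60**, 7616–7626 (2014).
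4. P. Harremoës, Maximum entropy and sufficiency, arXiv:1607.02259 (2016).
5. P. Harremoës, Divergence and sufficiency for convex optimization, arXiv:1701.01010 (2017).
6. P. Harremoës, From thermodynamic sufficiency to information causality, arXiv:2002.02895 (2020).
7. P. Harremoës, Quantum information on spectral sets, arXiv:1701.06688 (2017).
8. A. Uhlmann, On the Shannon entropy and related functionals on convex sets, *Rep. Math. Phys.* **1**, 147–159 (1970).
9. P. Harremoës, Entropy on spin factors, arXiv:1707.03222 (2017).
10. H. Arai, K. Ono and S. Umekawa, Entropic derivations of composition rule, spectrality, and quantum theory from intersubjective observables, arXiv:2612.11629 (2026).
11. J. Aczél and Z. Daróczy, *On Measures of Information and Their Characterizations* (Academic Press, 1975).
12. R. Alicki and M. Fannes, Continuity of quantum conditional information, *J. Phys. A* **37**, L55–L57 (2004).
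13. J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford University Press, 1994).
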